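# Experimental Design over Matroids in Fixed-Parameter Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal experimental design under a matroid constraint. Given $n$ vectors in $d$ dimensions, the task is to choose a base with the best possible information matrix. The best previous $(1-\epsilon)$-approximation takes $n^{O(d\log d/\epsilon^2)}$ time. We propose `BoostDesign`, a deterministic $(1-\epsilon)$-approximation for D-optimal design over any matroid, whose running time is $2^{\tilde O(d^5/\epsilon)}$ times a fixed polynomial in the input size. For all other monotone homogeneous criteria, we obtain time $2^{\tilde O(d^6/\epsilon)}n^{d}$ times a fixed polynomial. Our technique rounds the vectors to a core whose size does not depend on $n$, and uses a potential function to show that $8d$ core elements determine the shape of a near-optimal design. We also show that the difference between the criteria is inherent. Under the Exponential Time Hypothesis, A- and E-optimal design have no constant-factor approximation in time $f(d)\,n^{o(d)}$.

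## 1 Introduction

Experimental design asks which measurements to take in order to learn a linear model. An instance consists of vectors $v_1,\dots,v_n\in\mathbb Q^d$ and a matroid $\mathcal M$ on $[n]$. Running the experiments in a base $S$ gives a least-squares estimate whose covariance is proportional to the inverse of
$$M(S)\triangleq\sum_{i\in S}v_iv_i^\top .$$
The D-, A- and E-criteria seek to maximize $\det(M(S))^{1/d}$, $1/\mathrm{tr}(M(S)^{-1})$ and $\lambda_{\min}(M(S))$, respectively. A labeling budget is a uniform matroid, quotas on sites or subpopulations form a partition matroid, and assigning experiments to qualified laboratories gives a transversal matroid.

When $d$ is unrestricted, even D-optimal design with a cardinality constraint has no polynomial-time approximation scheme unless P = NP (Di Summa et al., 2015). Many applications, however, have few parameters and many candidate experiments. For this regime, Brown, Laddha and Singh (2024) gave a randomized $(1-\epsilon)$-approximation for all three criteria that runs in time $n^{O(d\log d/\epsilon^2)}$. This leaves open whether $\epsilon$ and $d$ must appear in the exponent of $n$.

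We answer both parts of this question (Table 1). The accuracy $\epsilon$ can be removed from the exponent for every monotone homogeneous criterion (Theorem 4.5). The dimension can also be removed for the D-criterion (Theorem 5.1). To our knowledge, this is the first fixed-parameter approximation scheme for determinant maximization over general matroids. Under the Exponential Time Hypothesis (ETH), the dimension cannot be removed for the A- and E-criteria (Theorem 6.1).

| Criterion | Brown et al. (2024) | This paper | Lower bounds (Section 6) |
|---|---|---|---|
| D | $n^{O(d\log d/\epsilon^2)}$ | $2^{\tilde O(d^5/\epsilon)}$ | $2^{\Omega(\epsilon^{-1/2+1/d})}$ oracle calls |
| A | $n^{O(d\log d/\epsilon^2)}$ | $2^{\tilde O(d^6/\epsilon)}n^d$ | no $f(d)n^{o(d)}$ under ETH |
| E | $n^{O(d\log d/\epsilon^2)}$ | $2^{\tilde O(d^6/\epsilon)}n^d$ | no $f(d)n^{o(d)}$ under ETH; $2^{\Omega(\epsilon^{-1+2/d})}$ oracle calls |

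*Table 1: Time for a $(1-\epsilon)$-approximation over a general matroid, omitting a fixed polynomial in the input size. The oracle bounds hold for each fixed $d\ge3$.*

The main difficulty is to learn the rough shape of a good information matrix. Once the shape is known, the vectors can be rescaled and rounded into few bins. The natural convex relaxation does not reveal this shape. For example, suppose that we must choose one unit vector and one very short vector in the plane, each from many directions. Every design is then a thin ellipse, whereas the relaxation returns a nearly round one.

We address this by fixing elements of a small precomputed *core* one at a time, and by slightly increasing the weight of each fixed element. As long as an unfixed element has large leverage, it can be traded for a core element, and the extra weight more than pays for the trade. The total gain available from the extra weights is bounded, so the process stops within $8d$ steps. The relaxation of the remaining problem then has the right shape.

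Section 2 sets up notation and Section 3 discusses earlier work. Section 4 solves the problem when the shape is known and derives the result for general criteria. Section 5 presents `BoostDesign`, and Section 6 gives the lower bounds. Statements marked $(*)$ are proved in the appendix.

## 2 Preliminaries

We write $S+u$ for $S\cup\{u\}$, $S-e$ for $S\setminus\{e\}$, and $A\preceq B$ when $B-A$ is positive semidefinite. Norms are Euclidean norms for vectors and operator norms for matrices. The bit length of the input is $L\ge n,d$, and $\mathrm{poly}(L)$ denotes a polynomial of absolute constant degree. We assume that $1/\epsilon\geq2$ is an integer. The notation $\tilde O$ hides a factor $\log(d/\epsilon)$.

**Matroid.** We access $\mathcal M$ through an independence oracle at unit cost. Its rank is $k$, the closure of a set $P$ is $\mathrm{cl}(P)$, and the contraction by $F$ is $\mathcal M/F$. We use the following standard facts (Schrijver, 2003).

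- The greedy algorithm finds a maximum-weight base among those containing a given independent set.
- For bases $S,S'$, there is a bijection $\pi:S\setminus S'\to S'\setminus S$ such that each $S-e+\pi(e)$ is a base.
- The independence polytope has a polynomial-time separation oracle, and each of its edges changes at most two coordinates.

**Lemma 2.1.** *Let $T$ be independent, $P\subseteq T$, and $u\notin\mathrm{cl}(P)$. There is $Z\subseteq T\setminus P$ with $|Z|\le1$ such that $u\notin T\setminus Z$ and $(T\setminus Z)+u$ is independent.*

*Proof.* If $u\in T$, take $Z=\{u\}$. If $u\notin T$ and $T+u$ is independent, take $Z=\emptyset$. Otherwise $T+u$ contains a unique circuit. Since $P+u$ is independent, this circuit has an element $z\notin P+u$. Take $Z=\{z\}$. ∎

**Design criteria.** A *criterion* is a nonnegative function $\Phi$ on positive semidefinite matrices that is monotone under $\preceq$ and satisfies $\Phi(cM)=c\,\Phi(M)$ for $c>0$. The D-, A- and E-criteria are examples, with value zero on singular matrices. The goal is to output a base $S$ maximizing $\Phi(M(S))$. Extending an independent set to a base never decreases its value.

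**Determinant updates.** For $A\succeq0$, the adjugate $\mathrm{adj}(A)$ is positive semidefinite and
$$\det(A+c\,aa^\top)=\det A+c\,a^\top\mathrm{adj}(A)\,a. \tag{1}$$
For $N\succ0$,
$$\frac{\det(N-aa^\top+bb^\top)}{\det N}=(1-a^\top N^{-1}a)(1+b^\top N^{-1}b)+(a^\top N^{-1}b)^2. \tag{2}$$

## 3 Related Works

**Experimental design and determinant maximization.** Under a cardinality constraint, polynomial-time $(1-\epsilon)$-approximations are known when $k$ is large enough relative to $d$ and $1/\epsilon$ (Allen-Zhu et al., 2017; Nikolov et al., 2019; Madan et al., 2019). For general matroids, Madan et al. (2020) approximate the D-criterion within a factor polynomial in $d$. Bansal and Xu show that the A- and E-criteria are hard to approximate under partition constraints when $d$ is unrestricted.

For selecting at most $d$ vectors under a cardinality constraint, Ohsaka (2022) proves that exact determinant maximization is W[1]-hard in $d$ and gives a fixed-parameter *additive* approximation. The closest work to ours is Brown et al. (2024). The plan of guessing a rescaling, fixing the long vectors and rounding the short ones is theirs.

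**Rounding and representative sets.** Section 4 adapts the representative sets of Doron-Arad et al. (2023) and the rounding of low-dimensional faces by Grandoni et al. (2014). Binning low-dimensional features, so that a few matroid bases serve all queries, is also used by Tzeng et al. (2024). Our core combines $\epsilon$-kernels (Agarwal et al., 2004), barycentric spanners (Awerbuch and Kleinberg, 2008) and a bounded search tree. The swap inequality in Lemma 5.5 is familiar from the analysis of local search (Madan et al., 2019). The main new step is Lemma 5.4, which confines all guessing to a set whose size is independent of $n$, $k$ and the magnitudes of the vectors.

## 4 Covering the Designs of a Known Shape

### 4.1 Problem Setting and Technical Result

We call a matrix $X\succ0$ a *$\tau$-gauge* for a set $S$ if
$$X\preceq M(S)\qquad\text{and}\qquad \mathrm{tr}(X^{-1}M(S))\le\tau .$$
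This section develops a procedure **Cover** that receives a gauge, but not the set, and finds a base that nearly dominates the set.

**Theorem 4.1.** *Given a rational $X\succ0$, an integer $\tau\ge1$ and $\epsilon$, the procedure **Cover**$(X,\tau,\epsilon)$ returns a list of bases with the following property. If $X$ is a $\tau$-gauge for an independent set $S$, then some $S'$ in the list satisfies $M(S')\succeq(1-\epsilon)M(S)$. The running time is $2^{O(\tau d^3\epsilon^{-1}\log(\tau d/\epsilon))}$ times a fixed polynomial in $L$ and the bit length of $X$.*

We first normalize the vectors. An $LDL^\top$ factorization of $X$, followed by scaling with powers of two, gives a rational $W$ with $I_d\preceq WXW^\top\preceq4I_d$. Replacing each $v_i$ by $Wv_i$ preserves the order $\preceq$. We may therefore assume that
$$M(S)\succeq I_d,\qquad \sum_{i\in S}\|v_i\|^2\le t\triangleq4\tau. \tag{3}$$
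Define
$$\delta\triangleq\frac\epsilon4,\qquad \eta\triangleq\frac{\delta}{2d^2},\qquad h\triangleq\frac t\eta,\qquad \eta'\triangleq\frac\delta h\le\eta .$$
An element $i$ is *short* if $\|v_i\|^2\le\eta$, and *long* if $\eta<\|v_i\|^2\le t$. By (3), every element of $S$ is short or long, and at most $h$ are long.

### 4.2 Rounding Long Vectors

Partition $\mathbb R^d$ into cubes of side $\eta'/(2td)$. A *bin* is the set of long elements whose vectors lie in one cube. There are $(\tau d/\epsilon)^{O(d)}$ nonempty bins. Any two elements $e,u$ of a bin satisfy
$$\|v_ev_e^\top-v_uv_u^\top\|\le(\|v_e\|+\|v_u\|)\,\|v_e-v_u\|\le\eta'. \tag{4}$$
In each bin, grow an independent set until it is maximal in the bin or has $t/\eta'$ elements. Let $K_0$ be the union of these sets. Then $|K_0|\le(\tau d/\epsilon)^{O(d)}$.

**Lemma 4.2 $(*)$.** *Let $S$ be independent and satisfy (3). There are $F\subseteq K_0$ with $|F|\le h$ and a set $\Lambda\subseteq S$ of short elements such that $F\cup\Lambda$ is independent and*
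$$M(F)+M(\Lambda)\succeq M(S)-2\delta I_d.$$

### 4.3 Handling Short Vectors

The set $\Lambda$ may be large, so we guess only its information matrix. We say that a symmetric matrix $Y$ *fits* $\Lambda$ if $Y_{ab}\le M(\Lambda)_{ab}\le Y_{ab}+\delta/d$ for all $a,b$.

**Lemma 4.3 $(*)$.** *There is a polynomial-time algorithm that takes an independent set $F$ of long elements and a rational symmetric $Y$, and returns a set $\Lambda'$ of short elements with $F\cup\Lambda'$ independent. If $Y$ fits a set $\Lambda$ of short elements with $F\cup\Lambda$ independent, then*
$$M(\Lambda')\succeq M(\Lambda)-2\delta I_d.$$

### 4.4 The Complete Procedure and Its Complexity

> **Algorithm 1: Cover**$(X,\tau,\epsilon)$
> 1. Normalize the vectors and compute $K_0$.
> 2. Enumerate all independent $F\subseteq K_0$ with $|F|\le h$, and all symmetric $Y$ with entries in $(\delta/d)\mathbb Z\cap[-t,t]$.
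> 3. For each pair $(F,Y)$, compute $\Lambda'$ by Lemma 4.3 and output a base containing $F\cup\Lambda'$.

*Proof of Theorem 4.1.* Take $F$ and $\Lambda$ from Lemma 4.2. The entries of $M(\Lambda)$ lie in $[-t,t]$, so one of the enumerated matrices fits $\Lambda$. By Lemmas 4.2 and 4.3 and by (3), the corresponding base satisfies
$$M(S')\succeq M(S)-4\delta I_d\succeq(1-\epsilon)M(S).$$
There are at most $(|K_0|+1)^h$ choices of $F$, where $h=32\tau d^2/\epsilon$, and $(\tau d/\epsilon)^{O(d^2)}$ choices of $Y$. This gives the running time. ∎

### 4.5 An Approximation Scheme for Every Criterion

A gauge can always be described by $d$ elements and their weights.

**Lemma 4.4 $(*)$.** *If $M(S)\succ0$, there are a set $J\subseteq S$ of size $d$ and powers of two $w_j\in[1,2n]$ such that $\frac1d\sum_{j\in J}w_jv_jv_j^\top$ is a $4d^3$-gauge for $S$.*

**Theorem 4.5.** *In time $2^{\tilde O(d^6/\epsilon)}\,n^d\,\mathrm{poly}(L)$, one can deterministically compute a list of bases such that, for every base $S$, some $S'$ in the list has $M(S')\succeq(1-\epsilon)M(S)$. In particular, this one list contains a $(1-\epsilon)$-approximate design for every criterion.*

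*Proof.* Run **Cover** with $\tau=4d^3$ on every positive definite matrix of the form in Lemma 4.4. The number of such matrices is at most $(n\log_2(4n))^d\le O(d)^d\,n^{d+1}$, because $(\ln x)^d\le d!\,x$ for $x\ge1$. This handles every $S$ with $M(S)\succ0$.

To handle matrices of rank $r$ with $1\le r<d$, enumerate $r$ linearly independent vectors and their weights. Discard the elements outside their linear span, run **Cover** in that span, and extend its outputs to bases of $\mathcal M$. Lemma 4.4, applied in the range of $M(S)$, shows that one of these runs succeeds. Finally, add an arbitrary base to handle $M(S)=0$. ∎

## 5 Our Proposed Algorithm: `BoostDesign`

For the D-criterion, we replace the enumeration in Theorem 4.5 by one whose size is independent of $n$. Let $\gamma\triangleq\epsilon/2$, and let $\mathrm{OPT}$ be the maximum of $\det M(S)$ over all bases. We assume $\mathrm{OPT}>0$, since otherwise any base is optimal.

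> **Algorithm 2: `BoostDesign`**
> 1. Compute $K\leftarrow$ **Core**$(R)$ with $R=8d+10d/\gamma$.
> 2. For each independent $F\subseteq K$ with $|F|\le8d$, compute $Y\leftarrow$ **Relax**$(F)$. If this succeeds, run **Cover**$(Y/(4d),\,24d^2,\,\gamma)$.
> 3. Return the base with the largest determinant among those found.

**Theorem 5.1.** *`BoostDesign` is deterministic, runs in time $2^{\tilde O(d^5/\epsilon)}\,\mathrm{poly}(L)$, and returns a base $S$ with*
$$\det(M(S))^{1/d}\ge(1-\epsilon)\,\mathrm{OPT}^{1/d}.$$

### 5.1 Subroutines and Time Complexity

The core contains a substitute for any element. The substitute is nearly as good under a given quadratic form and avoids a given flat of small rank.

**Lemma 5.2 $(*)$.** *For an integer $R\geq 1$, **Core**$(R)$ computes a set $K\subseteq[n]$ of size $(d/\gamma)^{O(dR)}$ in time $(d/\gamma)^{O(dR)}\,\mathrm{poly}(L)$. For every $P$ with $|P|\le R$, every $e\notin\mathrm{cl}(P)$ and every $Q\succeq0$, there is $u\in K\setminus\mathrm{cl}(P)$ with*
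$$v_u^\top Qv_u\ge(1-\gamma/4)\,v_e^\top Qv_e .$$

The second subroutine coarsely solves the convex relaxation in which $F$ is fixed.

**Lemma 5.3 $(*)$.** *The procedure **Relax**$(F)$ runs in time $\mathrm{poly}(L)$. If some base containing $F$ has a nonsingular information matrix, it returns $Y\succ0$ in the convex hull of $\{M(B):B\supseteq F\text{ a base}\}$ such that $\mathrm{tr}(Y^{-1}M(B))\le6d$ for every base $B\supseteq F$.*

Since $R=O(d/\epsilon)$, we have $|K|\le2^{\tilde O(d^2/\epsilon)}$. Step 2 therefore considers $2^{\tilde O(d^3/\epsilon)}$ sets. By Theorem 4.1, each takes time $2^{\tilde O(d^5/\epsilon)}\,\mathrm{poly}(L)$. This proves the time bound in Theorem 5.1.

### 5.2 Approximation Guarantee

**Notation.** For an independent set $F$ and a set $S\supseteq F$, define
$$N_F(S)\triangleq M(S)+\gamma M(F),\qquad \Psi(F)\triangleq\max\{\det N_F(S):S\supseteq F\text{ a base}\}.$$
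These quantities appear only in the analysis. Because $M(S)\preceq N_F(S)\preceq(1+\gamma)M(S)$,
$$\Psi(\emptyset)=\mathrm{OPT},\qquad \Psi(F)\le(1+\gamma)^d\,\mathrm{OPT}. \tag{5}$$
A base $S\supseteq F$ *settles* $F$ if $\det N_F(S)=\Psi(F)>0$ and
$$v_e^\top N_F(S)^{-1}v_e\le\tfrac12\quad\text{for all }e\in S\setminus F.$$

**Two key lemmas.** The first shows that an unsettled set can be extended within the core so that the potential increases.

**Lemma 5.4.** *Let $F$ be independent with $|F|\le8d$ and $\Psi(F)>0$. If no base settles $F$, there is $u\in K\setminus F$ such that $F+u$ is independent and $\Psi(F+u)\ge(1+\gamma/8)\,\Psi(F)$.*

*Proof.* Let $S$ attain $\Psi(F)$, and put $N=N_F(S)$. Some $e\in S\setminus F$ has $\ell\triangleq v_e^\top N^{-1}v_e>1/2$. Set
$$T=S-e,\qquad A=N_F(T)=N-v_ev_e^\top,\qquad Q=\mathrm{adj}(A).$$
By (1) and (2),
$$\det A=(1-\ell)\det N,\qquad v_e^\top Qv_e=\ell\det N .$$

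With $A^+$ denoting the pseudoinverse, let
$$P=F\cup\{i\in T:\ v_i^\top A^+v_i>\gamma/10\}.$$
Since $M(T)\preceq A$, we have $\sum_{i\in T}v_i^\top A^+v_i\le d$. Hence $|P|\le 8d+10d/\gamma=R$. Also $e\notin\mathrm{cl}(P)$, because $S$ is independent.

Take $u\in K\setminus\mathrm{cl}(P)$ from Lemma 5.2, and put $A'=A+(1+\gamma)v_uv_u^\top$. Using (1) and $(1+\gamma)(1-\gamma/4)\ge1+\gamma/2$, we obtain
$$\det A'\ge\bigl(1-\ell+(1+\gamma/2)\ell\bigr)\det N\ge(1+\gamma/4)\det N .$$

Lemma 2.1 gives an independent set $S'=(T\setminus Z)+u$ containing $F+u$, and
$$N_{F+u}(S')=A'-M(Z).$$
Suppose $Z=\{z\}$. Then $v_z$ lies in the range of $A$, and $v_z^\top A^+v_z\le\gamma/10$ because $z\notin P$. Thus $v_zv_z^\top\preceq(\gamma/10)A\preceq(\gamma/10)A'$, which gives $v_z^\top A'^{-1}v_z\le\gamma/10$. So by (2), whether or not $Z$ is empty,
$$\det N_{F+u}(S')\ge(1-\gamma/10)(1+\gamma/4)\det N\ge(1+\gamma/8)\,\Psi(F).$$
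Extending $S'$ to a base proves the lemma. ∎

The second lemma shows that the relaxation yields a gauge once the set is settled.

**Lemma 5.5.** *If $S$ settles $F$, then **Relax**$(F)$ returns a matrix $Y$ such that $Y/(4d)$ is a $24d^2$-gauge for $S$.*

*Proof.* Put $N=N_F(S)$ and $\ell_i=v_i^\top N^{-1}v_i$. Since $0\prec N\preceq2M(S)$, Lemma 5.3 applies.

Let $B\supseteq F$ be any base, and let $\pi:S\setminus B\to B\setminus S$ be an exchange bijection. For $e\in S\setminus B$, the base $S-e+\pi(e)$ contains $F$. The optimality of $S$ and (2) give $(1-\ell_e)(1+\ell_{\pi(e)})\le1$. As $\ell_e\le1/2$, it follows that $\ell_{\pi(e)}\le2\ell_e$. Therefore
$$\mathrm{tr}(M(S)^{-1}M(B))\le2\sum_{i\in B}\ell_i\le4\sum_{i\in S}\ell_i\le4d .$$

Thus $M(B)\preceq4d\,M(S)$ for every such $B$, and by convexity $Y/(4d)\preceq M(S)$. Lemma 5.3 also gives $\mathrm{tr}\bigl((Y/(4d))^{-1}M(S)\bigr)\le24d^2$. ∎

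### 5.3 Proof of Theorem 5.1

Start from $F_0=\emptyset$ and apply Lemma 5.4 as long as the current set is unsettled. After $j$ steps we have an independent set $F_j\subseteq K$ of size $j$ with
$$\Psi(F_j)\ge(1+\gamma/8)^j\,\mathrm{OPT}.$$
Since $(1+\gamma/8)^8\ge1+\gamma$, (5) forces $j\le8d$. The size hypothesis of Lemma 5.4 therefore always holds. The process ends with a set $F\subseteq K$ that has $|F|\le8d$ and $\Psi(F)\ge\mathrm{OPT}$, and is settled by some base $S$. This base satisfies
$$\det M(S)\ge(1+\gamma)^{-d}\det N_F(S)\ge(1+\gamma)^{-d}\,\mathrm{OPT}.$$

Algorithm 2 considers this $F$. By Lemma 5.5 and Theorem 4.1, it finds a base $S'$ with $M(S')\succeq(1-\gamma)M(S)$. Hence
$$\det(M(S'))^{1/d}\ge\frac{1-\gamma}{1+\gamma}\,\mathrm{OPT}^{1/d}\ge(1-\epsilon)\,\mathrm{OPT}^{1/d}.\qquad∎$$

When $k<d$, the usual objective is the Gram determinant $G(S)\triangleq\det(\langle v_i,v_j\rangle)_{i,j\in S}$, as in MAP inference for determinantal point processes. The core alone handles this case.

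**Corollary 5.6.** *If $1\le k\le d$, then $G(S)^{1/k}$ can be maximized over the bases within a factor $1-\epsilon$ in time $(d/\epsilon)^{O(d^3)}\,\mathrm{poly}(L)$.*

*Proof.* Let $K=$ **Core**$(d)$. For $u\notin T$, we have $G(T+u)=G(T)\,v_u^\top\Pi v_u$, where $\Pi$ projects onto the orthogonal complement of the vectors in $T$.

Replace each element $e$ of an optimal base in turn by an element of $K$, using Lemma 5.2 with $P=T$ equal to the current base minus $e$. Each replacement yields a base and retains a fraction $1-\gamma/4$ of $G$. It therefore suffices to enumerate the bases contained in $K$. ∎

## 6 Lower Bounds

We first show that the factor $n^d$ in Theorem 4.5 cannot be removed. *Affine degeneracy* in $\mathbb R^{d-1}$ asks whether some $d$ of $n$ given integer points lie on a common hyperplane. Let $b$ denote the largest bit length of an input coordinate.

**Theorem 6.1 $(*)$.** *Fix $\rho\ge1$ and $d\ge3$. Suppose that A- or E-optimal design in dimension $d$ over partition matroids has a $1/\rho$-approximation running in time $n^a\,\mathrm{poly}(b)$. Then affine degeneracy in $\mathbb R^{d-1}$ can be decided in time $n^{a+1}\,\mathrm{poly}(b)$. Under ETH, neither design problem has a $1/\rho$-approximation in time $f(d)\,n^{o(d)}\,\mathrm{poly}(L)$.*

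The classical algorithm for affine degeneracy takes $O(n^{d-1})$ operations, which is optimal for algorithms based on sidedness queries (see Erickson, 1999). Any exponent $a<d-2$ would improve on that running time.

Next, the exponential dependence on a power of $1/\epsilon$ is necessary. For the E-criterion, the power in our lower bound tends to the one in Theorem 4.5 as $d$ grows.

**Theorem 6.2 $(*)$.** *Fix $d\ge3$. Any algorithm that finds a $(1-\epsilon)$-approximate base with probability at least $1/2$ needs, in the worst case, $2^{\Omega(\epsilon^{-1+2/d})}$ oracle calls for the E-criterion and $2^{\Omega(\epsilon^{-1/2+1/d})}$ calls for the D-criterion.*

Finally, exact optimization is hard in the simplest nontrivial setting.

**Theorem 6.3 $(*)$.** *Exact D-, A- and E-optimal design are NP-hard for $d=2$ and uniform matroids.*

## 7 Conclusion

We have determined how the exponent of $n$ must depend on $d$ and $\epsilon$ for experimental design over matroids. It is an absolute constant for the D-criterion. Under ETH, it is $\Theta(d)$ for the A- and E-criteria. Two quantitative questions remain. For the D-criterion, our bounds leave the power of $1/\epsilon$ in the exponent between roughly $1/2$ and $1$. Also, the powers of $d$ in our exponents are too large for practical use, and we do not know the best possible ones.

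## References

- P. K. Agarwal, S. Har-Peled, K. R. Varadarajan. Approximating extent measures of points. *J. ACM*, 2004.
- Z. Allen-Zhu, Y. Li, A. Singh, Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. arXiv:1711.05174, 2017.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- N. Bansal, Y. Xu. Hardness of A/E-design under partition constraints. Preprint.
- A. Brown, A. Laddha, M. Singh. Maximizing the minimum eigenvalue in constant dimension. arXiv preprint, 2024.
- M. Di Summa, F. Eisenbrand, Y. Faenza, C. Moldenhauer. On largest volume simplices and sub-determinants. *SODA*, 2015.
- I. Doron-Arad, A. Kulik, H. Shachnai. An EPTAS for budgeted matroid independent set. *SOSA*, 2023.
- I. Doron-Arad, A. Kulik, H. Shachnai. Lower bounds for matroid optimization problems with a linear constraint. *ICALP*, 2024.
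- J. Erickson. New lower bounds for convex hull problems in odd dimensions. *SIAM J. Comput.*, 1999.
- F. Grandoni, R. Ravi, M. Singh, R. Zenklusen. New approaches to multi-objective optimization. *Math. Program.*, 2014.
- V. Madan, M. Singh, U. Tantipongpipat, W. Xie. Combinatorial algorithms for optimal design. *COLT*, 2019.
- V. Madan, A. Nikolov, M. Singh, U. Tantipongpipat. Maximizing determinants under matroid constraints. *FOCS*, 2020.
- A. Nikolov, M. Singh, U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. *SODA*, 2019.
- N. Ohsaka. On the parameterized intractability of determinant maximization. *ISAAC*, 2022.
- M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.
- A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
- R.-C. Tzeng, N. Ohsaka, K. Ariu. Matroid semi-bandits in sublinear time. *ICML*, 2024.
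- H. P. Wynn. The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.*, 1970.

## Appendix A: Omitted Proofs in Section 4

**Proof of Lemma 4.2.** Call $i$ *protected* if $\|v_i\|^2>\eta'$. Long elements are protected, and $S$ has at most $t/\eta'$ protected elements. We replace the original long elements of $S$ one at a time, keeping the set independent and the number of protected elements unchanged.

Let $e$ be the next element to replace. Let $T$ be the current set minus $e$, and let $P$ be the protected elements of $T$. Then $|P|<t/\eta'$.

The independent set chosen in the bin of $e$ contains some $u\notin\mathrm{cl}(P)$. If that set has $t/\eta'$ elements, this follows by comparing ranks. Otherwise it is maximal in the bin, so its closure contains $e$, whereas $e\notin\mathrm{cl}(P)$.

Pass to the set $(T\setminus Z)+u$ from Lemma 2.1. This exchanges $e$ for a long element of $K_0$ and deletes at most one unprotected element. By (4), the information matrix changes by at most $2\eta'$ in norm.

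After at most $h$ steps, all long elements belong to $K_0$ and the total change is at most $2h\eta'=2\delta$. Let $F$ and $\Lambda$ be the long and short elements of the final set. ∎

**Proof of Lemma 4.3.** Let $\mathcal P$ be the independence polytope of $\mathcal M/F$ restricted to the short elements. Intersect it with the constraints
$$Y_{ab}\le\sum_ix_i\,v_{ia}v_{ib}\le Y_{ab}+\delta/d\qquad(1\le a\le b\le d).$$
If the intersection is empty, return $\emptyset$. Otherwise find a vertex $x$ of it by the ellipsoid method, and return $\Lambda'=\{i:x_i=1\}$. This set is independent in $\mathcal M/F$.

The added constraints have rank at most $d^2$, so $x$ lies in a face of $\mathcal P$ of dimension at most $d^2$. The direction space of this face is spanned by at most $d^2$ edges. Hence at most $2d^2$ coordinates vary on the face, and all other coordinates of $x$ are integral. It follows that
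$$M(\Lambda')\succeq\sum_ix_iv_iv_i^\top-2d^2\eta I_d=\sum_ix_iv_iv_i^\top-\delta I_d .$$

If $Y$ fits $\Lambda$, the indicator vector of $\Lambda$ is feasible. Moreover, $\sum_ix_iv_iv_i^\top$ and $M(\Lambda)$ differ by at most $\delta/d$ in each entry, and thus by at most $\delta$ in norm. ∎

**Proof of Lemma 4.4.** Put $M=M(S)$ and $\ell_i=v_i^\top M^{-1}v_i$. For $i\in S$, these numbers lie in $[0,1]$ and sum to $d$. Let $S_1=\{i\in S:\ell_i\ge1/(2n)\}$. Since $v_iv_i^\top\preceq\ell_iM$, we have $M(S\setminus S_1)\preceq M/2$, and so $M\preceq2M(S_1)$.

For $i\in S_1$, choose a power of two $w_i\in[1,2n]$ with $1/2<w_i\ell_i\le1$. Let $J\subseteq S_1$ index $d$ of the vectors $\sqrt{w_i}\,v_i$ that span the largest volume, and put $Y=\sum_{j\in J}w_jv_jv_j^\top\succ0$.

By Cramer's rule, each $\sqrt{w_i}\,v_i$ with $i\in S_1$ has coefficients in $[-1,1]$ in this basis. Hence $w_iv_i^\top Y^{-1}v_i\le d$, and
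$$\mathrm{tr}(Y^{-1}M)\le2\sum_{i\in S_1}\frac d{w_i}\le4d\sum_{i\in S_1}\ell_i\le4d^2 .$$
Also $Y\preceq\bigl(\sum_{j\in J}w_j\ell_j\bigr)M\preceq dM$. Thus $Y/d$ is a $4d^3$-gauge. ∎

## Appendix B: Omitted Proofs in Section 5

**Proof of Lemma 5.2.** *Step 1: a kernel for one set.* Given a nonempty $U\subseteq[n]$, choose a linear basis $b_1,\dots,b_r$ from among its vectors. While some vector of $U$ has a coefficient of absolute value greater than $2$, swap it for the corresponding basis vector. Each swap more than doubles the volume of the basis. Squared volumes are positive rationals with $\mathrm{poly}(L)$ bits, so the process ends after $\mathrm{poly}(L)$ swaps.

All coefficient vectors now lie in $[-2,2]^r$. Divide this region into cubes of side $\gamma/(8d)$, and let $\mathrm{Ker}(U)$ contain one element from each occupied cube. Then $|\mathrm{Ker}(U)|\le q\triangleq(32d/\gamma+1)^d$. Set $\mathrm{Ker}(\emptyset)=\emptyset$.

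For $Q\succeq0$, consider the seminorm $\|v\|_Q=\sqrt{v^\top Qv}$. Let $i$ maximize $\|v_i\|_Q$ over $U$, and let $u$ represent its cube. Then
$$\|v_u-v_i\|_Q\le\frac{\gamma}{8d}\sum_{j=1}^r\|b_j\|_Q\le\frac\gamma8\|v_i\|_Q .$$
Consequently,
$$v_u^\top Qv_u\ge(1-\gamma/4)\max_{e\in U}v_e^\top Qv_e. \tag{6}$$

*Step 2: a search tree.* Each node of the tree is an independent set $C$, and the root is $\emptyset$. At node $C$, compute $K_C=\mathrm{Ker}([n]\setminus\mathrm{cl}(C))$. If $|C|<R$, create a child $C+u$ for each $u\in K_C$. The procedure **Core**$(R)$ returns the union $K$ of all the sets $K_C$. There are at most $(q+1)^R$ nodes, which gives the bounds on size and time.

*Step 3: correctness.* Given $P,e,Q$, choose a deepest node $C$ with $C\subseteq\mathrm{cl}(P)$. Then $e\notin\mathrm{cl}(C)$. By (6), some $u\in K_C$ has $v_u^\top Qv_u\ge(1-\gamma/4)v_e^\top Qv_e$.

If $u$ were in $\mathrm{cl}(P)$, then $C+u$ would be an independent subset of $\mathrm{cl}(P)$, and would have size at most $|P|\le R$. It would therefore be a deeper node contained in $\mathrm{cl}(P)$. Hence $u\notin\mathrm{cl}(P)$. ∎

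**Proof of Lemma 5.3.** We use the vertex-direction method of Wynn (1970) with a fixed step size. For each $i\in[n]$, choose a base $B_i\supseteq F$ that contains $i$ whenever $F+i$ is independent. Let $Y_0=\frac1n\sum_iM(B_i)$. Every base $B\supseteq F$ satisfies $M(B)\preceq nY_0$. If $Y_0$ is singular, then so is every such $M(B)$, and we report failure.

Otherwise, start from $Y=Y_0$. Run the greedy algorithm with weights $v_i^\top Y^{-1}v_i$ to find a base $B\supseteq F$ maximizing $\mathrm{tr}(Y^{-1}M(B))$. If the maximum is at most $6d$, return $Y$. If not, replace $Y$ by $(1-\alpha)Y+\alpha M(B)$ with $\alpha=1/(2d)$, and repeat.

Since $\det(I_d+A)\ge1+\mathrm{tr}A$ for $A\succeq0$, each update multiplies $\det Y$ by at least
$$(1-\alpha)^d\bigl(1+\alpha\,\mathrm{tr}(Y^{-1}M(B))\bigr)\ge\tfrac12\cdot4=2 .$$
We always have $Y\preceq nY_0$, so there are at most $d\log_2n$ updates. All iterates have $\mathrm{poly}(L)$ bits. ∎

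## Appendix C: Omitted Proofs in Section 6

**Proof of Theorem 6.1.** Lift each point $p_i$ to $u_i=(1,p_i)\in\mathbb Z^d$. The points are degenerate if and only if some $c\in\{u_1,\dots,u_n\}$ lies in the linear span of $d-1$ of the others. We build one design instance for each choice of $c$.

Let $H=d!\,2^{bd}$, which bounds every minor formed from the $u_i$, and let $\delta=1/(2\rho d^2H^2)$. The partition matroid has two parts:

- the other $n-1$ vectors $u_i$, with capacity $d-1$;
- the scaled coordinate vectors $\delta e_1,\dots,\delta e_d$, with capacity $d$.

The matrix $W=[c,\delta e_2,\dots,\delta e_d]$ is invertible because $c_1=1$. Multiply all the vectors by $W^{-1}$. For a base $S$ whose first part is $T$, put $N=\delta^2I_d+\sum_{i\in T}u_iu_i^\top$. Then
$$\mathrm{tr}(M(S)^{-1})=\mathrm{tr}(W^\top N^{-1}W)\in\bigl[c^\top N^{-1}c,\ c^\top N^{-1}c+d\bigr].$$
We use the identity $c^\top N^{-1}c=\max_{z\ne0}\langle z,c\rangle^2/(z^\top Nz)$ in two cases.

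- If $c$ lies in the span of $\{u_i:i\in T\}$, Cramer's rule gives $c=\sum_{i\in T}\alpha_iu_i$ with $|\alpha_i|\le H$. By Cauchy–Schwarz, $c^\top N^{-1}c\le\|\alpha\|^2\le dH^2$. Hence $\mathrm{tr}(M(S)^{-1})\le2dH^2$.
- Otherwise, there is an integer vector $z$ with entries bounded by $H$ that is orthogonal to these $u_i$ but not to $c$. Hence $\mathrm{tr}(M(S)^{-1})\ge1/(\delta^2dH^2)=4\rho^2d^3H^2$.

The ratio between the two bounds exceeds $\rho d$. Since $1/\lambda_{\min}(M)\le\mathrm{tr}(M^{-1})\le d/\lambda_{\min}(M)$, a $1/\rho$-approximation for either criterion returns a base of the first kind whenever one exists. This proves the first claim.

For the second claim, map each integer $s$ to the point $(s,s^2,\dots,s^{d-2},s^d)$, following Erickson (1999). The determinant of $d$ lifted points is their Vandermonde determinant times $s_1+\dots+s_d$. Thus $d$-SUM on distinct integers reduces to affine degeneracy in $\mathbb R^{d-1}$. Under ETH, $d$-SUM on $n$ integers of $O(d\log n)$ bits has no $f(d)n^{o(d)}$-time algorithm (Pătraşcu and Williams, 2010). Both reductions are polynomial also when $d$ is part of the input. ∎

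**Proof of Theorem 6.2.** We hide one good base in a paving matroid, as Doron-Arad et al. (2024) do for linear constraints. Constants may depend on $d$.

*The vectors.* There are $\binom rd$ integer vectors with $0<a_1<\dots<a_d\le r$, and their squared norms are at most $dr^2$. For large $r$, we can therefore choose an even number $q=\Theta(r^{d-2})$ of them with a common squared norm $s$.

From each, form a *block* by taking all cyclic shifts and all sign patterns whose first sign is positive. A block has $d2^{d-1}$ vectors and information matrix $2^{d-1}sI_d$. The resulting $n=qd2^{d-1}$ vectors have pairwise distinct matrices $vv^\top$.

*The matroids.* Let $k=n/2$ and $\lambda=q2^{d-2}s=O(r^d)$. Let $\mathcal F$ be the family of $k$-sets with information matrix $\lambda I_d$. It contains every union of $q/2$ blocks, so $|\mathcal F|\ge2^{q/2}$.

No two members of $\mathcal F$ differ by a single swap. Hence deleting any subfamily of $\mathcal F$ from the collection of all $k$-sets leaves the bases of a sparse paving matroid, in which all smaller sets are independent. Let $\mathcal M_0$ result from deleting $\mathcal F$, and for $S\in\mathcal F$ let $\mathcal M_S$ result from deleting $\mathcal F\setminus\{S\}$.

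The oracles of $\mathcal M_0$ and $\mathcal M_S$ differ only on the query $S$. Fix the random choices of an algorithm that makes at most $m$ calls. It can output $S$ on $\mathcal M_S$ only if it queries or outputs $S$ on $\mathcal M_0$. For uniformly random $S\in\mathcal F$, this has probability at most $(m+1)/|\mathcal F|$.

*The gap.* For a $k$-set $B\notin\mathcal F$, the matrix $M(B)-\lambda I_d$ is symmetric, integral, nonzero and traceless. Its norm is at least $1$, so it has an eigenvalue of at most $-1/d$. Using $\ln(1+x)\le x$, and $\ln(1+x)\le x-x^2/2$ for $x\le0$, we obtain
$$\lambda_{\min}(M(B))\le\lambda\Bigl(1-\frac1{d\lambda}\Bigr),\qquad \det(M(B))^{1/d}\le\lambda\exp\Bigl(-\frac1{2d^3\lambda^2}\Bigr).$$
Choose $r=\Theta(\epsilon^{-1/d})$ for the E-criterion and $r=\Theta(\epsilon^{-1/(2d)})$ for the D-criterion, with small enough constants. Then $S$ is the only $(1-\epsilon)$-approximate base of $\mathcal M_S$. Success with probability $1/2$ requires $m+1\ge2^{q/2-1}$, which gives both bounds. ∎

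**Proof of Theorem 6.3.** Given integers $a_1,\dots,a_{2m}$, it is NP-complete to decide whether some $m$ of them sum to zero. This follows from equal-cardinality Partition by centering and scaling.

Let $A=\max(1,\max_j|a_j|)$, $\delta=1/(18mA^2)$ and $\theta_j=2\arctan(\delta a_j)$. Take the rational unit vectors $(\cos\theta_j,\sin\theta_j)$ together with $m$ copies of $(0,1)$, whose angle is $\pi/2$. Let $k=2m$.

For a base $S$, the eigenvalues of $M(S)$ are $m\pm|z|/2$, where $z=\sum_{j\in S}e^{2\mathrm i\theta_j}$. All three criteria are therefore strictly decreasing in $|z|$.

Taylor's theorem gives $|e^{2\mathrm i\theta_j}-1-4\mathrm i\delta a_j|\le9\delta^2A^2$ for $j\le2m$. Let $T=S\cap[2m]$, so that $S$ contains $2m-|T|$ copies of $(0,1)$. Then
$$\Bigl|\,z-2(|T|-m)-4\mathrm i\delta\sum_{j\in T}a_j\Bigr|\le18m\delta^2A^2=\delta .$$
If $|T|=m$ and $\sum_{j\in T}a_j=0$, then $|z|\le\delta$. In every other case, $|z|\ge3\delta$. An optimal design therefore decides the given instance. ∎
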